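# Simultaneous Approximation of All Remote Subgraph Problems on Convex Regions and Dense Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Remote-Π problem we choose p sites so as to maximize the weight of the lightest graph on them with property Π. Approximation algorithms have been designed one property at a time. We give guarantees that hold for all properties at once, with conditions on the sites and none on Π.

On any convex region of $\mathbb R^d$, for fixed d, the furthest-point greedy placement is within a constant factor of optimal for every Π. On a finite set $V\subset\mathbb R^d$ its ratio is $O(\sqrt d\,\Lambda)$ for every Π, where $\Lambda=\mathrm{diam}(V)/(p^{1/d}r)$ and r is the least distance between greedy points. The parameter Λ is bounded on dense point sets, and the factor $\sqrt d$ cannot be improved.

On any network with facilities allowed along the edges, a placement that is α-approximate for all the properties "contains a t-clique" is $O(\alpha\log^2p)$-approximate for every Π. There we compute, in polynomial time, a placement whose worst ratio over all Π is within $O(\log^2 p)$ of the best possible.

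Some condition on the sites is necessary. One polynomial-time recognizable property is NP-hard to approximate within exponential factors, even for sites on a line.

**Index Terms:** Facility Location, Dispersion Algorithms, Simultaneous Approximation, Optimal Assignment.

## 1 Introduction

You have been asked to spread p fuel depots over a province, and your committee cannot agree on what "spread" means. One member fears the closest pair. Another wants a large average distance. A third worries about the cheapest pipeline a rival could lay between the depots, and a fourth will announce her criterion after they are built. Can one plan satisfy them all? If the province is convex, we show that it can, up to a constant factor, and that the obvious greedy plan does so.

**Dispersion formulations.** Chandra and Halldórsson [9] put such criteria in a common form. For a graph property Π and a set P of p sites, let $\pi(P)$ be the least total edge length of a graph on P with property Π. The problem Remote-Π is to maximize $\pi(P)$. Their examples include an edge, a clique, a star, a tree, a cycle, a matching, a pseudoforest and a bipartition. One can equally ask for a triangulation, a grid, an expander or a 4-chromatic graph, and then even computing $\pi(P)$ may be intractable.

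**Which measure?** A stated aim of [9] was to understand how approximability changes with the measure. That paper closes by asking for a classification of a large class of remote problems, and for a description of those on which the furthest-point algorithm GREEDY does well.

We treat the class of all properties, and ask on which *instances* one placement serves them all. Call the worst ratio of P over all Π its *universal ratio* $U(P)$. Table 1 lists our bounds.

| Sites | Guarantee | Reference |
|---|---|---|
| Any convex region in $\mathbb R^d$ | $U(\text{GREEDY})\le C_d$ | Theorem 4.1 |
| Any compact set in $\mathbb R^d$ | $U(\text{GREEDY})=O(\sqrt d\,\Lambda)$, tight in d | Corollary 3.4, Theorem 3.5 |
| n points of spread $O(n^{1/d})$, a ball, or a cube | $U(\text{GREEDY})=O(\sqrt d)$ | Corollary 3.4 |
| $n\ge2p$ points of the unit ball, with noise of radius $\sigma\le1$ | $U(\text{GREEDY})=O(\sqrt d/\sigma)$ with probability $1-2^{-n}$ | Corollary 3.4 |
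| Any network, with sites along the edges | $U\le O(\log^2p)\cdot\min_PU(P)$ in polynomial time | Theorem 5.1 |
| Arbitrary finite subsets of a line | For one fixed Π, ratio $2^{n^c}$ is NP-hard | Theorem 6.1 |

*Table 1: Results. The spread is the ratio of the largest distance to the smallest.*

The Euclidean results rest on a comparison theorem. Any well-separated set in $\mathbb R^d$ can be mapped onto *any* set of the same size by a random bijection with small expected stretch. The target must be arbitrary, since it is the optimal solution for an unknown property. Randomness occurs only in the analysis.

**Related work.** GREEDY is the traversal of Gonzalez [14]. It has constant ratio for the edge [22, 25], tree and cycle problems [15], and for k trees or cycles [9]. In the worst case its ratio is $\Omega(p)$ for the clique and star, and unbounded for the matching and pseudoforest [9]. Other algorithms give constant ratios for the clique [17], the star and bipartition [9], the pseudoforest [5] and the matching [21]; see also [1]. Three of these problems have approximation schemes in doubling metrics [7]. Dispersion in regions is studied in [4], and on continuous networks in [16, 25].

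Each of those guarantees concerns a named measure. For those measures they often have better constants or weaker assumptions than ours. We know of no published guarantee that covers all Π. Simultaneous approximation of a family of objectives is well developed for symmetric norms [8, 13], and the instance-by-instance benchmark of Section 5 follows that work.

Our proofs borrow several ideas.

- Comparing metrics by expected stretch is the method of probabilistic embeddings [3, 12].
- Lemma 3.3 is a discrete, dimension-sensitive form of the fact that optimal transport maps [6] are monotone and hence have bounded variation [2].
- Sampling by thresholding a smooth product density comes from the spherical cubes of [19], and the factor $\sqrt d$ is familiar from Euclidean partitions [10].

Two natural shortcuts fail. Deterministic bijections of bounded stretch need not exist, even from a lattice set onto a square grid [11]. Passing through a space-filling curve can cost a logarithmic factor [23].

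**Overview of paper.** Section 2 reduces the task to finding random bijections. Section 3 proves the comparison theorem and its tightness. Section 4 treats convex regions of any shape, and Section 5 treats general metrics and networks. Section 6 contains the hardness result, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Notation

The sites form a compact metric space V, and $n=|V|$ when V is finite. A *p-set* consists of $p\ge2$ sites. In a region or network we allow repeated sites, which does not change the supremum of the objective. We write $\mathrm{sep}(P)$ and $\mathrm{diam}(P)$ for the least and greatest distance in P.

A property Π is any isomorphism-closed family of graphs with a member on p vertices. Isolated vertices and parallel edges are allowed. Thus $U(P)$ is the least α such that $\pi(Q)\le\alpha\,\pi(P)$ for all Π and all p-sets Q.

The Euclidean norm is $|\cdot|$. The unit ball of $\mathbb R^d$ has volume at most $(4.14/\sqrt d)^d$. For a sign vector $\varepsilon\in\{\pm1\}^d$, $\varepsilon v$ is the coordinatewise product. Hidden constants are absolute except in Section 4.

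### 2.2 Anticovers and the Greedy algorithm

GREEDY starts at any site $y_1$ and takes $y_{i+1}$ furthest from $Y_i=\{y_1,\dots,y_i\}$. Let $r_i=\max_{v\in V}\mathrm{dist}(v,Y_i)$. Then $r_1\ge r_2\ge\cdots$, and the points of $Y_{i+1}$ are pairwise at least $r_i$ apart. The output $Y=Y_p$ has $\mathrm{sep}(Y)=r_{p-1}$. In particular it is an *anticover* [9]: every site is within $\mathrm{sep}(Y)$ of Y.

### 2.3 Domination

We say that P *α-dominates* Q if there is a random bijection $\varphi:P\to Q$ with
$$\mathbb E\,\mathrm{dist}(\varphi x,\varphi y)\le\alpha\,\mathrm{dist}(x,y)\qquad\text{for all }x,y\in P.$$

**Lemma 2.1** *If P α-dominates every p-set, then $U(P)\le\alpha$.*

*Proof.* Let H be a graph on P with property Π. Its image under φ is a graph on Q with property Π, of expected weight at most α times the weight of H. Hence $\pi(Q)\le\alpha\,\pi(P)$. □

## 3 Euclidean Problems

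### 3.1 Upper Bounds

**Theorem 3.1** *Let X and Q be p-sets in $\mathbb R^d$, with $\mathrm{sep}(X)>0$. Then X α-dominates Q for*
$$\alpha=O\!\left(\sqrt d\cdot\frac{\mathrm{diam}(Q)}{p^{1/d}\,\mathrm{sep}(X)}\right).$$

We build the bijection in rounds. Each round captures the points of X in a random window and maps them to unused points of Q by an optimal assignment. Late rounds must use small windows, which have large stretch. The first lemma shows that a given pair is unlikely to last that long.

**Lemma 3.2** *Let X and Q be p-sets, $D\ge\mathrm{diam}(Q)$ and $0<\gamma\le1/2$. Let λ be a nonnegative function on pairs of X. Suppose that for all $X'\subseteq X$ and $Q'\subseteq Q$ of equal size $k\ge2$, one of the following holds.*

*(a) $D\le\lambda(x,y)k^{-\gamma}$ for all distinct $x,y\in X'$.*

*(b) There are a random set $S\subseteq X'$ and a random injection $g:S\to Q'$ such that always $|S|\le k/30$, every $x\in X'$ lies in S with the same probability $\eta>0$, and for all distinct $x,y\in X'$,*
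$$D\cdot\Pr[\text{exactly one of }x,y\text{ is in }S]+\mathbb E\big[1_{x,y\in S}\,|gx-gy|\big]\le\eta\,\lambda(x,y)k^{-\gamma}.\tag{1}$$

*Then some random bijection $\varphi:X\to Q$ has $\mathbb E|\varphi x-\varphi y|\le3\lambda(x,y)p^{-\gamma}$ for all distinct x and y.*

*Proof.* We prove the bound $3\lambda k^{-\gamma}$ for all $X',Q'$ by induction on k. If $k\le1$ or (a) holds, any bijection will do.

In case (b), condition on $S\ne\emptyset$. This multiplies η and both sides of (1) by the same factor. Use g on S, and use the inductive bijection from $X'\setminus S$ to $Q'\setminus g(S)$.

Let $\theta=|S|/k$, so that $\mathbb E\theta=\eta$. Since $\theta\le1/30$ and $\gamma\le1/2$, we have $(1-\theta)^{-\gamma}\le1+2\theta/3$. Therefore
$$\mathbb E\big[1_{x,y\notin S}(1-\theta)^{-\gamma}\big]\le\Pr[x\notin S]+\tfrac23\mathbb E\theta=1-\eta/3.$$
Together with (1), this gives $\mathbb E|\varphi x-\varphi y|\le\lambda k^{-\gamma}\big(\eta+3(1-\eta/3)\big)=3\lambda k^{-\gamma}$. □

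We next define the windows. For an integer $m\ge1$ and $s\in\mathbb Z$, let
$$f_m(s)=\frac{\max(m-|s|,0)}{\sqrt{(2m^3+m)/3}}.$$
Then $\sum_sf_m(s)^2=1$ and $\sum_s(f_m(s+1)-f_m(s))^2\le3/m^2$. Hence, for every integer t,
$$\|f_m(\cdot+t)-f_m\|_2\le2|t|/m.\tag{2}$$

The *window* of widths $m_1,\dots,m_d$ is the distribution $\omega(a)=\prod_if_{m_i}(a_i)^2$ on $\mathbb Z^d$. If all widths equal m, then for every $v\in\mathbb Z^d$,
$$\sum_a|\omega(a+v)-\omega(a)|\le4|v|/m.\tag{3}$$
To see this, let $F=\sqrt\omega$ and $\delta_i=\frac12\|f_m(\cdot+v_i)-f_m\|_2^2\in[0,1]$. Then $\langle F,F(\cdot+v)\rangle=\prod_i(1-\delta_i)\ge1-\sum_i\delta_i$. By (2), $\|F(\cdot+v)-F\|_2\le2|v|/m$, and (3) follows by Cauchy–Schwarz.

For nonzero $v\in\mathbb Z^d$ put
$$N(v)=d^{1/4}\|v\|_4+\sqrt d,\qquad\tau(v)=\lceil d^{-1/4}\|v\|_4\rceil.$$
Note that $|v|\le N(v)$, $\tau(v)\sqrt d\le N(v)$ and $\tau(v)\le\|v\|_\infty$.

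**Lemma 3.3** *Let ω be the window of widths $m_1,\dots,m_d$, and let $B=\prod_i\{-5m_i,\dots,5m_i\}$. Let ψ be a bijection from B to a multiset in $\mathbb R^d$ that maximizes $\sum_{a\in B}\langle\psi(a),a\rangle$. Let Θ be the diameter of that multiset after each coordinate i is divided by $m_i$.*

*Suppose $z,v\in\mathbb Z^d$, $v\ne0$, and $|z_i|+|v_i|+\tau(v)\le4m_i$ for all i. If $a-z$ has law ω and ε is an independent uniform sign vector, then*
$$\mathbb E|\psi(a+\varepsilon v)-\psi(a)|\le64\,\Theta N(v).$$

*Proof.* Translating the multiset does not affect optimality, so assume that it contains 0.

Exchanging two images cannot improve ψ, so $\langle\psi(c)-\psi(a),c-a\rangle\ge0$ for all $a,c\in B$. Rotating three images cannot improve it either, so
$$\langle\psi(a),a\rangle+\langle\psi(b),b\rangle+\langle\psi(c),c\rangle\ge\langle\psi(a),b\rangle+\langle\psi(b),c\rangle+\langle\psi(c),a\rangle.$$
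When two of the points coincide, this is the previous inequality. Rearranging and combining the two, we get
$$\max\{0,\langle\psi(b)-\psi(a),c-b\rangle\}\le\langle\psi(c)-\psi(a),c-a\rangle.\tag{4}$$

Write $\tau=\tau(v)$. Take $b=a+\varepsilon v$ and $c=b+\tau\varepsilon'$, where $\varepsilon'$ is a fresh uniform sign vector. All three points lie in B. Put $h=c-a$. Khintchine's inequality gives $\mathbb E\max\{0,\langle w,\varepsilon'\rangle\}\ge|w|/4$ for every fixed w. So (4) yields
$$\tfrac\tau4\,\mathbb E|\psi(b)-\psi(a)|\le\mathbb E\langle\psi(c)-\psi(a),h\rangle.\tag{5}$$

The coordinates of h are independent, symmetric, and independent of a. Condition on the values $t_i=|h_i|$. The signs of h remain uniform, so $\mathbb E\langle\psi(a),h\rangle=0$.

The pairs $(a_i,h_i)$ are independent, so $\xi_i=\mathbb E[h_i\mid c]$ depends only on $c_i$. Write $f_\pm(s)=f_{m_i}(s-z_i\mp t_i)$. Then $c_i=s$ with probability $(f_+^2+f_-^2)/2$, in which case $\xi_i=t_i(f_+^2-f_-^2)/(f_+^2+f_-^2)$. By (2),
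$$\mathbb E\xi_i^2=t_i^2\sum_s\frac{(f_+^2-f_-^2)^2}{2(f_+^2+f_-^2)}\le t_i^2\sum_s(f_+-f_-)^2\le\frac{16t_i^4}{m_i^2},$$
where terms with zero denominator are omitted. By Cauchy–Schwarz,
$$\mathbb E\langle\psi(c),h\rangle=\mathbb E\langle\psi(c),\xi\rangle\le\Theta\Big(\sum_im_i^2\,\mathbb E\xi_i^2\Big)^{1/2}\le4\Theta\|t\|_4^2.$$

Always $\|t\|_4\le\|v\|_4+\tau d^{1/4}\le2\tau d^{1/4}$. So the right side of (5) is at most $16\Theta\tau^2\sqrt d$, and $\mathbb E|\psi(b)-\psi(a)|\le64\Theta\tau\sqrt d\le64\Theta N(v)$. □

*Proof of Theorem 3.1.* Let $D=\mathrm{diam}(Q)$. If $d=1$, sort both sets and match them with a uniform cyclic shift. The cyclic gaps of Q sum to 2D, so points k places apart go to expected distance at most $2Dk/p$. Such points are at least $k\,\mathrm{sep}(X)$ apart, which proves this case. Assume now that $d\ge2$.

*Step 1: lattice sets.* Suppose $X\subset\mathbb Z^d$. We verify the hypothesis of Lemma 3.2 with $\gamma=1/d$ and $\lambda(x,y)=1500\,D\,N(x-y)$.

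If $k^{1/d}<11$, then (a) holds. Otherwise let $m=\lfloor k^{1/d}/11\rfloor\ge k^{1/d}/22$, and take all widths equal to m. As $|B|\le(11m)^d\le k$, we may let ψ be an optimal assignment of B to any $|B|$ points of Q'. It has $\Theta\le D/m$.

Let T be a lattice cube containing $a-\varepsilon x$ for all $a\in B$, $x\in X'$ and all sign vectors ε. Choose ε, $t\in T$ and $u\in[0,1]$ uniformly and independently. Put
$$a(x)=\varepsilon x+t,\qquad S=\{x\in X':u<\omega(a(x))\},\qquad g(x)=\psi(a(x)).$$
Then g is injective, and $|S|\le(2m)^d\le(2/11)^dk\le k/30$. Every x lies in S with probability $\eta=1/|T|$.

Let $v=y-x$. By (3), exactly one of x and y lies in S with probability at most $4\eta N(v)/m$. Both can lie in S only if $\|v\|_\infty\le2m$. Given $x\in S$, the point $a(x)$ has law ω and is independent of ε, and $a(y)=a(x)+\varepsilon v$. Lemma 3.3 with $z=0$ therefore bounds the second term of (1) by $64\eta DN(v)/m$.

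The left side of (1) is thus at most $68\eta DN(v)/m\le\eta\lambda k^{-1/d}$. Lemma 3.2 gives a random bijection with
$$\mathbb E|\varphi x-\varphi y|\le4500\,D\,N(x-y)\,p^{-1/d}.\tag{6}$$

*Step 2: general sets.* Scale X so that $\mathrm{sep}(X)=2\sqrt d$. Apply a uniformly random orthogonal map O, and round each point to a nearest lattice point. Points move by at most $\sqrt d/2$ in the rounding, so they stay distinct.

A difference $w=x-y$ becomes a lattice vector v with $\|v-Ow\|_\infty\le1$. Since $\mathbb E\|Ow\|_4^4=3|w|^4/(d+2)$,
$$\mathbb EN(v)\le3^{1/4}|w|+2\sqrt d\le3|w|.$$
Now apply (6) to the rounded set and undo the scaling. □

For the greedy solution Y on a compact set $V\subset\mathbb R^d$, define
$$\Lambda=\frac{\mathrm{diam}(V)}{p^{1/d}\,\mathrm{sep}(Y)}.$$

**Corollary 3.4** *$U(Y)=O(\sqrt d\,\Lambda)$. Moreover:*

1. *If V has n points and spread Φ, then $\Lambda\le3\Phi/n^{1/d}$ for every $p\le n$.*
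2. *If V has the same volume as a ball of radius $R>0$, then $\Lambda\le\mathrm{diam}(V)/R$. This is less than 5 for a ball or a cube.*
3. *Let V arise from any $n\ge2p$ points of the unit ball by adding to each an independent uniform vector from the ball of radius $\sigma\le1$. Then $\Lambda\le64/\sigma$ with probability at least $1-2^{-n}$.*

*Proof.* The bound on $U(Y)$ follows from Theorem 3.1 and Lemma 2.1. Let $r=\mathrm{sep}(Y)$.

For 1, the open balls of radius $\mathrm{sep}(V)/2$ around the sites are disjoint. They lie in the balls of radius $3r/2$ around Y. Hence $n\,\mathrm{sep}(V)^d\le p(3r)^d$.

For 2, the p balls of radius r around Y cover V, so $pr^d\ge R^d$.

For 3, let $r_0=\sigma(16p)^{-1/d}$. If $r\le r_0$, then some $p-1$ sites have all other sites within distance $r_0$. Fix those $p-1$ sites and their positions. Each of the others, at least $n/2$ in number, is that close to them with probability at most $p(r_0/\sigma)^d=1/16$, independently. A union bound gives $\Pr[r\le r_0]\le2^n16^{-n/2}=2^{-n}$. Finally, $\mathrm{diam}(V)\le4$. □

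Part 3 is a smoothed bound in the sense of [24]. It does not depend on n or p.

### 3.2 Lower Bounds

The dependence on the dimension is optimal, even when Π consists of the copies of one simple graph.

**Theorem 3.5** *For every d there are a finite set $V\subset\mathbb R^d$, an integer p and a property Π such that $\Lambda\le9$ and the ratio of GREEDY is at least $\sqrt d/20$.*

*Proof.* Let Z be a maximal subset of $[0,1/2]^d$ that contains 0 and has pairwise distances at least 1/2. Balls of radius 1/2 around Z cover this cube, so $|Z|\ge(\sqrt d/4.14)^d$.

Let M be a large multiple of 3. Put $X=Z+\{1,\dots,M\}^d$ and $p=|X|$. Call the translates of Z *cells*, and the translates of $\{1,\dots,M\}^d$ *grids*. Let H consist of the unit edges of every grid, together with a star in every cell centered at its lattice point. Let Π be the family of copies of H. Then $\pi(X)\le dp+p\sqrt d/2\le3dp/2$.

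Form V by replacing each point of X with a tiny cluster of p sites. GREEDY takes one site from each cluster. We calculate in the limit of vanishing clusters; all the final bounds have room to spare. Since $\mathrm{sep}(X)\ge1/2$ and $\mathrm{diam}(X)\le M\sqrt d$, we get $\Lambda\le8.28$.

A ball of radius $M\sqrt d/13$ contains at most $(4.14(M/13+1/2))^d\le(M/3)^d$ lattice points. So we can choose $3^d$ points of $\{1,\dots,M\}^d$ that are pairwise at least $M\sqrt d/13$ apart. Let Q take $p/3^d$ sites from the cluster of each. A copy of H on Q colors the vertices of H with $3^d$ equally frequent colors.

We claim that at least $dp/M$ edges are bichromatic. Suppose not. Then at most $d|Z|M^{d-1}$ cells contain two colors, and each color fills at most $(M/3)^d$ of the remaining cells. For large M, every color class A within a grid therefore has $|A|\le(M/2)^d$.

By the Loomis–Whitney inequality [20], at least $2d|A|^{1-1/d}\ge4d|A|/M$ lattice edges leave A. Summed over the colors of one grid, this is $4dM^{d-1}$. Of these edges, $2dM^{d-1}$ leave the grid, and the others are counted twice. So each of the $|Z|$ grids has at least $dM^{d-1}$ bichromatic edges. That is $dp/M$ in all, a contradiction.

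Hence $\pi(Q)\ge d^{3/2}p/13\ge(\sqrt d/19.5)\,\pi(X)$. □

## 4 Convex Regions

A thin region can have large Λ. If the region is convex, its shape nevertheless plays no role. In this section hidden constants depend on d, and we assume without loss of generality that $d\ge2$.

**Theorem 4.1** *For each d there is a constant $C_d$ with the following property. Let $K\subset\mathbb R^d$ be compact and convex. Let $Y\subset K$ be a p-set with $\mathrm{sep}(Y)>0$ such that every point of K is within $2\,\mathrm{sep}(Y)$ of Y. Then Y $C_d$-dominates every p-set of K, and so $U(Y)\le C_d$.*

This applies to GREEDY run on K, for every p. It also applies to GREEDY run on a finite set $V\subset K$, provided every point of K is within $\mathrm{sep}(Y)$ of V.

We first handle regions that are wide in two directions, using windows that span all the other directions.

**Lemma 4.2** *Let $n_3,\dots,n_d$ be positive integers with product W (so $W=1$ if $d=2$). Let*
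$$X\subset\mathbb Z^2\times\prod_{i\ge3}\{0,\dots,n_i-1\},\qquad Q\subset\mathbb R^2\times\prod_{i\ge3}[0,n_i]$$
*be p-sets, the points of X being distinct. If $D\ge\max\{\mathrm{diam}(Q),\sqrt{p/W}\}$, then X $O(D\sqrt{W/p})$-dominates Q.*

*Proof.* We apply Lemma 3.2 with $\gamma=1/2$ and $\lambda(x,y)=CD\sqrt W\|x-y\|_1$, for a large C depending on d. Let $m=\lfloor(k/(11^dW))^{1/2}\rfloor$. If $m=0$, then (a) holds.

Otherwise take widths $m_1=m_2=m$ and $m_i=n_i$ for $i\ge3$. Then $|B|\le11^dm^2W\le k$, so there is an optimal assignment ψ of B to $|B|$ points of Q'. Since $m\le D$, it has $\Theta\le D/m+\sqrt d=O(D/m)$.

Choose $(t_1,t_2)$ uniformly from a sufficiently large lattice square T. Independently, choose each $t_i$ for $i\ge3$ with law $f_{n_i}^2$, and $u\in[0,1]$ uniformly. Put
$$S=\{x\in X':u<f_m(x_1+t_1)^2f_m(x_2+t_2)^2\},\qquad g(x)=\psi(x+t).$$
Then $|S|\le4m^2W\le k/30$, and every x lies in S with probability $\eta=1/|T|$.

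Let $v=y-x$. By (3) in two dimensions, the first term of (1) is at most $4\eta D|v|/m$.

For the second term we may assume $|v_1|,|v_2|\le2m$. Condition on $x\in S$, and join $x+t$ to $y+t$ by a fixed monotone lattice path of $\|v\|_1$ unit steps. Each point on the path has the law ω translated by some z with $|z_i|\le2m_i$. Lemma 3.3 applies to a unit vector, which has $\tau=1$. Fixing the sign of the step costs at most a factor 2, so each step changes ψ by $O(\Theta)$ in expectation.

The left side of (1) is therefore $O(\eta D\|v\|_1/m)$, and (b) holds. □

*Proof of Theorem 4.1.* Scale so that $\mathrm{sep}(Y)=\sqrt d$. By John's theorem [18], applied in its affine hull, K lies between an ellipsoid and its dilate by d. So after a rigid motion, K is contained in a box $\prod_i[0,a_i]$ with $a_1\ge\dots\ge a_d$, and contains a translate of $\prod_i[0,a_i/d^{3/2}]$.

Let $n_i=\lfloor a_i\rfloor+1$ and $W=n_3\cdots n_d$. The inner box contains a grid of spacing $5\sqrt d$ with $\Omega(n_1n_2W)$ points. These have distinct nearest points in Y, so $p=\Omega(n_1n_2W)$.

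Round every coordinate of Y down, obtaining a lattice set X. This map is injective and increases distances by a factor $O(1)$. It suffices to show that X $O(1)$-dominates any p-set $Q\subset K$.

Sort both X and Q by first coordinate, and index them cyclically by $\mathbb Z_p$. Let $b=\min(p,n_2^2W)$. Then $b=\Omega(n_2^2W)$ and $n_1b/p=O(n_2)$. Cut $\mathbb Z_p$ into $\lfloor p/b\rfloor$ arcs of lengths between b and 2b, and rotate this partition uniformly at random. Independently choose a uniform shift $s\in\mathbb Z_p$.

For each arc I, map the points of X indexed by I to the points of Q indexed by $I+s$. Use Lemma 4.2 with D equal to the diameter of the latter points plus $2n_2$.

The cyclic gaps in the first coordinate of Q sum to at most $2n_1$. So for a fixed run of ℓ consecutive indices, the points of Q at the shifted indices have expected diameter at most
$$\sqrt d\,n_2+2n_1\ell/p=O\big(n_2(1+\ell/b)\big).\tag{7}$$

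Consider distinct $x,y\in X$, and condition on the partition. If they lie in the same arc, then Lemma 4.2 and (7) bound the expected distance between their images by $O(|x-y|)$.

For the other case, let k be the difference of their ranks. Each value of the first coordinate is shared by at most $n_2W$ points, so $k\le2|x-y|n_2W$. The two points lie in different arcs with probability at most $\min(1,k/b)$. Their arcs are contained in a run of $k+4b$ indices. By (7), this case contributes
$$O\big(\min(1,k/b)\cdot n_2(1+k/b)\big)=O(n_2k/b)=O(|x-y|).\qquad\square$$

## 5 Network Problems

A *network* is a connected graph with positive edge lengths and shortest-path distance, in which every point of every edge is a site.

A network need not have any placement of bounded universal ratio. Take a star with p legs of length 1 and one leg of length $\sqrt p$. An α-approximate solution for the edge problem has $O(\alpha\sqrt p)$ points on the long leg. Its clique value is then $O(\alpha p^2)$, against an optimum of $\Omega(p^{5/2})$. So every placement has $U=\Omega(p^{1/4})$.

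We show that conflicts of this kind, between cliques of different sizes, are the only ones up to logarithmic factors. Let $U_{\rm cl}(P)$ be the worst ratio of P over the properties "contains $K_t$", for $2\le t\le p$.

**Theorem 5.1** *On every network, every p-set P satisfies*
$$U_{\rm cl}(P)\le U(P)\le O(\log^2p)\,U_{\rm cl}(P).$$
*A p-set P with $U(P)\le O(\log^2p)\min_{P'}U(P')$ can be found in time polynomial in p and the size of the network.*

For $1\le k<p$, let $s_k(P)$ be the least diameter of $k+1$ points of P. Let $R_i=(r_1+\dots+r_i)/i$ be the average of the first i greedy radii, and define
$$\mu(P)=\max_{1\le k<p}\frac{R_{\lfloor p/k\rfloor}}{s_k(P)}.$$

The theorem follows by combining the next three lemmas. The first holds in every metric space, finite ones included.

**Lemma 5.2** *In any compact metric space, $U(P)=O(\mu(P)\log p)$.*

*Proof.* Let Q be a p-set. We first find a cyclic order $q_0,\dots,q_{p-1}$ of Q such that
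$$\frac1p\sum_j\mathrm{dist}(q_j,q_{j+k})\le36R_{\lfloor p/k\rfloor}\qquad(1\le k<p).\tag{8}$$

Let $\Delta_\ell=r_12^{-\ell}$ for $0\le\ell\le L=\lceil\log_2p\rceil$. Let $N_\ell$ be the shortest greedy prefix that covers V with radius $\Delta_\ell$, so that $|N_\ell|=1+\#\{j:r_j>\Delta_\ell\}$. Give each point of Q a nearest point of $N_L$ as its parent. Give each point of $N_\ell$, for $\ell\ge1$, a nearest point of $N_{\ell-1}$ as its parent. Order Q by a depth-first traversal of the resulting tree.

The points of Q with a common ancestor at level ℓ form an arc, of diameter at most $4\Delta_\ell$. Put $i=\lfloor p/k\rfloor$. For $\ell\ge1$ we have $|N_\ell|\ge2$. So the fraction of pairs $(q_j,q_{j+k})$ separated at level ℓ is at most
$$\min\{1,|N_\ell|/i\}\le\tfrac2i\,\#\{j\le i:r_j>\Delta_\ell\}.$$
A pair first separated at level ℓ is at distance at most $8\Delta_\ell$. A pair that is never separated is at distance at most $4\Delta_L\le4R_i$. The values $\Delta_\ell$ below $r_j$ sum to at most $2r_j$. Hence the average distance is at most $4R_i+32R_i$, which proves (8).

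By the theorem of Fakcharoenphol, Rao and Talwar [12], there is a random ultrametric $u\ge\mathrm{dist}$ on P with $\mathbb E\,u(x,y)=O(\log p)\,\mathrm{dist}(x,y)$. Order P so that every u-ball is an interval. If x and y are k places apart, then the $k+1$ points from x to y have diameter at most $u(x,y)$. Thus $s_k(P)\le u(x,y)$.

Match P to Q in these orders, with a uniform cyclic shift. Given u, the images of x and y have expected distance at most $36\mu(P)s_k(P)\le36\mu(P)u(x,y)$, by (8). Now average over u and apply Lemma 2.1. □

**Lemma 5.3** *On a network, $\mu(P)\le40(1+\ln p)\,U_{\rm cl}(P)$.*

*Proof.* Fix k and let $i=\lfloor p/k\rfloor$. Form Q by placing $\lceil k/2\rceil$ facilities at each of $y_1,y_2,\dots$ until p have been placed. This uses at most $4i$ sites, which are pairwise at least $r_{4i}$ apart. Among any $k+1$ facilities, at least half of the pairs occupy different sites.

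For the property "contains $K_{k+1}$" we therefore have $\pi(Q)\ge\frac12\binom{k+1}2r_{4i}$, while $\pi(P)\le\binom{k+1}2s_k(P)$. Hence
$$r_{4i}\le2\,U_{\rm cl}(P)\,s_k(P).\tag{9}$$

Now let $j\le i$, $b=\lceil4i/j\rceil$ and $\delta=r_j/(2b)$. From each point of $Y_{j+1}$, follow a shortest path towards another one. Mark the points at distances $0,\delta,\dots,(b-1)\delta$ along it. This gives more than $4i$ marks, pairwise at least δ apart. Two of them share a nearest point in $Y_{4i}$, so $\delta\le2r_{4i}$. Thus $r_j\le20(i/j)r_{4i}$.

Averaging over j gives $R_i\le20(1+\ln p)r_{4i}$, and the lemma follows from (9). □

It remains to minimize μ. The algorithm below is a discrete version of the packing argument behind Frostman's lemma.

**The PACK(α) Algorithm:** Let $\rho_k=R_{\lfloor p/k\rfloor}/(4\alpha)$. Call a site x *blocked* if, for some $1\le k<p$, at least k chosen points are at distance less than $\rho_k$ from x. Repeatedly choose an unblocked site. Succeed once p sites are chosen, and fail if all sites are blocked before then.

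**Lemma 5.4** *On a network one can find, in polynomial time, a p-set P with $\mu(P)\le8\mu(P')$ for every p-set P'.*

*Proof.* Suppose PACK(α) succeeds with output P. The last chosen among any $k+1$ of its points was unblocked, so $s_k(P)\ge\rho_k$. Hence $\mu(P)\le4\alpha$.

We claim that PACK(α) succeeds whenever $\mu(P')\le\alpha$ for some P'. Otherwise every $x\in P'$ ends up blocked, by some index $k(x)$. Let $B_x$ be the open ball of radius $\rho_{k(x)}$ around x. Scan these balls by nonincreasing radius, keeping each one that is disjoint from those already kept.

Every point of P' is then at distance less than $2\rho_{k(z)}$ from the center z of some kept ball. The points of P' that close to z have diameter less than $4\rho_{k(z)}\le s_{k(z)}(P')$, so there are at most $k(z)$ of them. But $B_z$ contains at least $k(z)$ chosen points. Summing over the kept balls shows that at least p points were chosen, a contradiction.

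Every p-set has $\mu\ge1/4$, as one sees by taking $k=p-1$. Equally spaced points on a shortest path of length $r_1$ have $\mu\le p$. So try $\alpha=\frac14,\frac12,1,\dots$ and return the first success.

Along each edge, the distance to a chosen point is piecewise linear with $O(1)$ pieces. Furthest points and unblocked sites can therefore be found by a sweep. All coordinates are rationals of polynomial length. □

## 6 General Hardness Results

The conditions on the sites in the preceding sections cannot simply be dropped, even if the algorithm is designed for one given property.

**Theorem 6.1** *There is a polynomial-time recognizable property Π such that, for every constant c, approximating Remote-Π within $2^{n^c}$ is NP-hard. This holds for $n\ge2p$ sites on a line.*

*Proof.* We reduce from deciding whether a graph G on an even number ν of vertices has a clique of size $\nu/2$. List the vertex pairs as $e_1,\dots,e_m$. Put $c_i(G)=2i+1$ if $e_i$ is an edge of G, and $c_i(G)=2i$ otherwise. Let
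$$p_\nu=(m+1)(m+2)+\binom{\nu/2}2,$$
which determines ν. Call a partition of the integer $p_\nu$ *special* if its parts are $c_1(K),\dots,c_m(K),2m+2$, where K consists of a clique on $\nu/2$ of the vertices and no other edges.

A graph on $p_\nu$ vertices has property Π if it has at most $m+1$ components and their sizes do not form a special partition. A graph of any other order has Π if it is connected. This can be tested in polynomial time.

Given G, let $p=p_\nu$. Place $c_i(G)$ sites in the interval $[2i,2i+\epsilon]$ for each $i\le m$, and 2p sites in $[2m+2,2m+2+\epsilon]$. Here $\epsilon=2^{-n^c}/(m+2)$. The numbers of points that a p-set P takes from the intervals form a partition of p.

If this partition is not special, join the points in each interval by a path from left to right. The resulting graph has Π, so $\pi(P)\le(m+1)\epsilon$.

If it is special, consider a graph on P with no edge between intervals. Either it has more than $m+1$ components, or its component sizes form this very partition. In neither case does it have Π, so $\pi(P)\ge1$.

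Comparing parts and interval sizes in sorted order shows that the special partition of K is attainable exactly when $K\subseteq G$. So if G has the required clique, every $2^{n^c}$-approximate solution has a special partition, from which the clique can be read. □

## 7 Discussion

With arbitrary sites, the formalism of [9] contains inapproximable problems. On convex regions and dense point sets of fixed dimension, every remote subgraph problem has a constant-factor approximation, and the same greedy sequence provides all of them. On networks, $p-1$ clique measures determine how well one placement can serve all measures, up to a factor $O(\log^2p)$.

Several questions remain. Can $C_d$ in Theorem 4.1 be made polynomial in d? Can the factor $\log^2p$ in Theorem 5.1 be reduced to $\log p$? Our bounds concern sums of edge lengths, and expected stretch says nothing about the bottleneck problems of [9]. Is there a simultaneous guarantee for those? Finally, we have not determined which individual properties have constant-factor algorithms on all finite metrics. Theorem 6.1 shows only that some do not.
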